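\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\bH}{\mathbf H}
\newcommand{\bP}{\mathbf P}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\bE}{\mathbf E}
\newcommand{\bI}{\mathbf I}
\newcommand{\bPhi}{\boldsymbol\Phi}
\newcommand{\bbeta}{\boldsymbol\beta}
\newcommand{\noise}{\boldsymbol\eta}
\newcommand{\bpsi}{\boldsymbol\psi}
\newcommand{\bxi}{\boldsymbol\xi}
\newcommand{\va}{\mathbf a}
\newcommand{\vb}{\mathbf b}
\newcommand{\vd}{\mathbf d}
\newcommand{\ve}{\mathbf e}
\newcommand{\vf}{\mathbf f}
\newcommand{\vg}{\mathbf g}
\newcommand{\vq}{\mathbf q}
\newcommand{\vr}{\mathbf r}
\newcommand{\vu}{\mathbf u}
\newcommand{\vv}{\mathbf v}
\newcommand{\vw}{\mathbf w}
\newcommand{\vx}{\mathbf x}
\newcommand{\vy}{\mathbf y}
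\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\epsilon_{\eta}}
\newcommand{\bmin}{\beta_{\min}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof of Support Recovery\\
via Orthogonal Least-Squares under Bounded Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Hashemi and Vikalo that Orthogonal Least-Squares (OLS)
selects a true column from noisy measurements when the Exact Recovery Condition
(ERC) holds and the nonzero coefficients exceed a threshold. We give a proof that
consists of two scalar inequalities joined by Cauchy--Schwarz. The printed
threshold contains a singular value where its reciprocal belongs, and an example
in $\R^3$ shows that the printed statement is false. Our proof gives a stronger
result than the corrected statement. A short refinement yields the optimal
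threshold whenever at least two true columns remain, and we obtain the printed
statement for every choice of parameters at which it is true. The first of the
two inequalities also gives the guarantee for Gaussian and Bernoulli matrices,
with a necessary factor $1/2$ restored in the exponent.
\end{abstract}

\noindent\textbf{Keywords:} compressed sensing, orthogonal least-squares, exact
recovery condition, bounded noise, support recovery

\section{Introduction}

A basic task in compressed sensing and sparse regression is to locate the $k$
nonzero entries of a vector $\bbeta\in\R^m$ from measurements
\begin{equation}
\vy=\bH\bbeta+\noise,\qquad \bH\in\R^{n\times m},\qquad \|\noise\|_2\le\eps .
\end{equation}
Greedy methods build the support one index at a time. Orthogonal Matching Pursuit
(OMP) takes the column most correlated with the residual. Orthogonal Least-Squares
(OLS) \cite{chen} takes the column that improves the least-squares fit the most.

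Tropp \cite{tropp} introduced the Exact Recovery Condition (ERC) for noiseless OMP.
Cai and Wang \cite{cai} extended it to noisy OMP, and Soussen et al.\
\cite{soussen} to noiseless OLS. Coherence conditions for noisy OLS appear in
\cite{herzet,lu}. The main theorem of Hashemi and Vikalo \cite[Theorem 3.1]{hv}
treats noisy OLS under the ERC. Let the columns have unit norm, as in their proof.
Write $\sigma$ for the least singular value of the matrix of true columns, $M<1$
for the ERC constant of the current iteration, and $\bmin$ for the least nonzero
magnitude in $\bbeta$. The theorem asserts that a run which has been correct so
far makes another correct choice if
\begin{equation}\label{eq:printed}
\bmin>\sigma\eps+\frac{\eps}{(1-M)\sigma^2}.
\end{equation}
This cannot be proved as printed, because it has a counterexample (Remark 2).
The argument in \cite{hv} takes the norm of a pseudo-inverse to be $\sigma$,
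whereas it is $1/\sigma$. With that step repaired, the theorem has the hypothesis
\begin{equation}\label{eq:corrected}
\bmin>\frac{\eps}{\sigma}+\frac{\eps}{(1-M)\sigma^2}.
\end{equation}

The only earlier route to \eqref{eq:corrected} that we know is this repaired
argument. It splits the noise, absorbs one part into the coefficients, and rewrites
the residual in terms of the perturbed signal. It then bounds a selection ratio by
duality of induced matrix norms, estimates a projected Gram matrix, and bounds the
perturbed coefficients from below. The method of \cite{cai} charges the full noise
level to both competing columns. It leads to the threshold
$2\eps/((1-M)\sigma^2)$, which does not give \eqref{eq:corrected}.

In this paper, we leave the signal and the noise intact. A contest between a false
column and the true ones is controlled by just two inner products with $\noise$.
They are taken in orthogonal directions, so one application of Cauchy--Schwarz
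bounds both. The resulting proof is a few lines long, uses no outside result, and
improves \eqref{eq:corrected}. It also lets us decide exactly when
\eqref{eq:printed} is valid.

Section 2 fixes the notation and proves the one lemma we need. Section 3 proves
the main theorem and then examines its sharpness. Section 4 turns to random
matrices, and Section 5 concludes.

\section{Preliminaries and Notations}

Let $\va_j$ be the columns of $\bH$ and let $\cS$ be the support of $\bbeta$, with
$|\cS|=k$. Columns indexed by $\cS$ are \emph{true} and the others are
\emph{false}. The true columns form the matrix $\bar\bH$. We assume that they are
linearly independent and put $\sigma=\sigma_{\min}(\bar\bH)>0$.

Suppose that OLS has selected $i<k$ columns, all true. Let $\cU$ index the $s=k-i$
remaining true columns, and let $\bP$ be the orthogonal projection onto the
orthogonal complement of the selected ones. The residual is
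\[
\vr=\bP\vy=\vu+\bP\noise,\qquad\text{where}\quad
\vu=\sum_{j\in\cU}\beta_j\bP\va_j .
\]
Put $\vb_j=\bP\va_j/\|\bP\va_j\|_2$, with $\vb_j=\mathbf 0$ if
$\bP\va_j=\mathbf 0$. Adding column $j$ lowers the squared residual norm by
$\ip{\vb_j}{\vr}^2$, so OLS maximizes the \emph{score} $|\ip{\vb_j}{\vr}|$. The
best true score is
\[
c=\max_{j\in\cU}|\ip{\vb_j}{\vr}| .
\]

We bound $c$ by pairing the residual with its noiseless part $\vu$. This is a
standard device in greedy approximation \cite{devore}; for noiseless OLS see
\cite[Proposition 2]{wwz}.

\begin{lemma}\label{lem}
If the true columns have norm at most $L$, then
\[
\|\vu\|_2\ge\sigma\sqrt s\,\bmin
\qquad\text{and}\qquad
c\ge\frac{\sigma}{L\sqrt s}\,\ip{\ve}{\vr},
\quad\text{where }\ve=\vu/\|\vu\|_2 .
\]
\end{lemma}

\begin{proof}
Applying $\bP$ to a combination of true columns changes only the coefficients of
the selected columns. Hence, for every $\vx\in\R^{\cU}$,
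\begin{equation}\label{eq:sv}
\Big\|\sum_{j\in\cU}x_j\bP\va_j\Big\|_2\ge\sigma\|\vx\|_2
\ge\frac{\sigma}{\sqrt s}\|\vx\|_1 .
\end{equation}
Taking $\vx=\bbeta_{\cU}$ gives the first claim. It also gives the second, since
$\ip{\vu}{\vr}\le Lc\,\|\bbeta_{\cU}\|_1\le Lc\sqrt s\,\|\vu\|_2/\sigma$.
\end{proof}

\section{Exact Recovery Condition under Bounded Noise}

In this section the columns of $\bH$ have unit norm, so $\sigma\le1$. With
$\bPhi=[\vb_j]_{j\in\cU}$, the ERC constant of iteration $i+1$ is \cite{soussen}
\[
M=\max_{j\notin\cS}\|\bPhi^\dagger\vb_j\|_1 .
\]
It is denoted $M_{i+1}$ in \cite{hv}. Our main result is the following.

\begin{theorem}\label{thm:erc}
Let $\|\noise\|_2\le\eps$, and let the first $i<k$ choices of OLS be true columns.
If $M<1$ and
\begin{equation}\label{eq:main}
\bmin>\sqrt{\frac1s\Big(\frac{\eps}{\sigma}\Big)^2
+\Big(\frac{\eps}{(1-M)\sigma^2}\Big)^2},
\end{equation}
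then the next choice is a true column, however ties are broken. In particular,
\eqref{eq:corrected} is sufficient.
\end{theorem}

\begin{proof}
Suppose that a false column $j$ scores at least $c$, and choose $\bpsi=\pm\vb_j$
with $\ip{\bpsi}{\vr}\ge c$. Write $\bpsi=\bPhi\vv+\vq$ with
$\vv=\bPhi^\dagger\bpsi$. Then $\mu:=\|\vv\|_1\le M$ and $\|\vq\|_2\le1$. Moreover,
$\vq$ is orthogonal to the range of $\bPhi$, which contains $\ve$. Put
$\lambda=\sigma/\sqrt s$. Since $\bP$ fixes both $\ve$ and $\vq$, Lemma~\ref{lem}
and the choice of $\bpsi$ give, respectively,
\begin{align}
c&\ \ge\ \lambda\ip{\ve}{\vr}\ \ge\ \sigma^2\bmin+\lambda\ip{\ve}{\noise},
\label{eq:low}\\
c&\ \le\ \ip{\bPhi\vv+\vq}{\vr}\ \le\ \mu c+\ip{\vq}{\noise}.
\label{eq:up}
\end{align}
Eliminating $c$ and using $\vq\perp\ve$, we obtain
\begin{equation}\label{eq:key}
\sigma^2\bmin\le\Big\langle\frac{\vq}{1-\mu}-\lambda\ve,\ \noise\Big\rangle
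\le\eps\sqrt{\frac{\|\vq\|_2^2}{(1-\mu)^2}+\lambda^2},
\end{equation}
which contradicts \eqref{eq:main}.
\end{proof}

\noindent\textit{Remark 1:} Without noise, \eqref{eq:up} is Tropp's argument
\cite{tropp}. That only noise orthogonal to the true columns enters this comparison
was observed in \cite{hv}. Estimating the two noise terms jointly is familiar from
restricted-isometry analyses of OMP such as \cite{wzwtm}. The proof above also
applies to OMP on setting $\vb_j=\bP\va_j$. Then $\bPhi^\dagger\vb_j$ is the
restriction of $\bar\bH^\dagger\va_j$ to $\cU$, so $M$ is at most Tropp's constant.
Thus, for correct selection, the factor $2$ in the threshold of \cite{cai} can be
lowered to $\sqrt2$.

\medskip
\noindent\textit{Remark 2:} Condition \eqref{eq:printed} is not sufficient in
general. Take $k=2$, $i=0$, $\eps=1$, and
\[
\va_{1},\va_2=(\pm\sqrt{0.99},\,0.1,\,0)^\top,\quad \va_3=(0,0,1)^\top,\quad
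\bbeta=(50.2,\,50.2,\,0)^\top,\quad
\noise=\frac{(0,-1,10)^\top}{\sqrt{101}} .
\]
Here $M=0$ and $\sigma^2=0.02$, so the right side of \eqref{eq:printed} is below
$50.15$. Both true scores equal $1.004-0.1/\sqrt{101}<0.9941$, while the false
score is $10/\sqrt{101}>0.9950$. Repeating the column $\va_3$ gives an example
with $m>n$.

\medskip
The next proposition is not needed for Theorem~\ref{thm:erc}. It shows that
\eqref{eq:key} already contains the optimal threshold, and it settles the range of
validity of \eqref{eq:printed}.

\begin{proposition}\label{prop}
Let $\eps>0$ and $K=\sqrt{1+(1-2M)\sigma^2/s}$.
\begin{enumerate}
\item[(a)] Theorem~\ref{thm:erc} holds with \eqref{eq:main} replaced by
$\bmin>B_*:=K\eps/((1-M)\sigma^2)$.
\item[(b)] For all $i\ge0$, $s\ge2$, $0<\sigma\le1$ and $0\le M<1$, no threshold
smaller than $B_*$ is sufficient.
\item[(c)] If $s=1$, then \eqref{eq:printed} is sufficient.
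\end{enumerate}
Consequently, \eqref{eq:printed} is sufficient for given $(s,\sigma,M)$ if and only
if $s=1$ or $K\le1+(1-M)\sigma^3$. This includes all cases with $\sigma\ge1/4$ or
$M\ge1/2$.
\end{proposition}

\begin{proof}
(a) Apply \eqref{eq:sv} with $x_j=v_j/\|\bP\va_j\|_2$. This gives
$\|\bPhi\vv\|_2\ge\lambda\mu$, so $\|\vq\|_2^2\le1-\lambda^2\mu^2$. As
$\lambda\le1$, both factors $(1\pm\lambda\mu)/(1-\mu)$ are positive and
nondecreasing in $\mu$. The radicand in \eqref{eq:key} is therefore at most
\[
\frac{1-\lambda^2M^2}{(1-M)^2}+\lambda^2=\frac{K^2}{(1-M)^2}.
\]

(b) We use equiangular columns, as is customary in tightness examples (cf.\
\cite{herzet}). First let $i=0$. Take unit vectors $\va_1,\dots,\va_s$ with pairwise
inner products $-(1-\sigma^2)/(s-1)$. Their Gram matrix has eigenvalue $\sigma^2$
on the all-ones vector, and its other eigenvalues are at least $1$. Their average
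is $\lambda\ve$ for a unit vector $\ve$, and $\ip{\va_j}{\ve}=\lambda$ for each
$j$. Let $\vf$ be a unit vector orthogonal to them, and take the false column
\[
\va=M\lambda\ve+\sqrt{1-M^2\lambda^2}\,\vf .
\]
The ERC constant is $M$, and $\vd=\va-\lambda\ve$ has norm $K$. Give every true
column the coefficient $B$ and let $\noise=\eps\vd/K$. Since $\vy$ lies in the span
of $\ve$ and $\vf$, for each true $j$ we have
\[
\ip{\va_j}{\vy}=\lambda\ip{\ve}{\vy}=\sigma^2B-\frac{(1-M)\lambda^2\eps}{K},
\qquad
\ip{\va-\va_j}{\vy}=\ip{\vd}{\vy}=(1-M)\sigma^2(B_*-B).
\]
At $B=B_*$ the first quantity equals $\eps(1-M^2\lambda^2)/((1-M)K)>0$. So the false
column wins strictly for all $B$ slightly below $B_*$. For $i>0$, add $i$
orthonormal true columns, orthogonal to all the vectors above, with coefficients so
large that they are selected first.

(c) Now $\ve$ is, up to sign, the only column of $\bPhi$. Hence
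$\|\vq\|_2^2\le1-\mu^2$, and \eqref{eq:low} can be replaced by
$c\ge\sigma\bmin+\ip{\ve}{\noise}$. The same elimination shows that a false choice
forces $(\sigma\bmin/\eps)^2\le2/(1-M)$. But \eqref{eq:printed} gives
$(\sigma\bmin/\eps)^2>(2\sigma+\sigma^{-2})/(1-M)\ge3/(1-M)$.

Finally, the right side of \eqref{eq:printed} is at least $B_*$ exactly when
$K\le1+(1-M)\sigma^3$. If $M\ge1/2$, then $K\le1$. If $s\ge2$, then
$K\le1+(1-M)\sigma^2/4$, which covers $\sigma\ge1/4$.
\end{proof}

\section{Recovery from Random Measurements}

Now let the entries of $\bH$ be independent, either all $\mathcal N(0,1/n)$ or all
uniform on $\{\pm1/\sqrt n\}$. Ties are broken by smallest index. Lemma~\ref{lem}
also leads to the second theorem of \cite{hv}, whose exponent needs a correction
(Remark 3). Put $c_0(x)=x^2/4-x^3/6$ and $x_+=\max(x,0)$. We use three standard
facts.
\begin{enumerate}
\item[(F1)] For a fixed unit vector $\vx\in\R^k$ and $0<\tau<1$, we have
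$\Pr\{|\|\bar\bH\vx\|_2^2-1|>\tau\}\le2e^{-nc_0(\tau)}$ \cite{ach,baraniuk}.
\item[(F2)] The unit sphere of $\R^k$ has a $1/4$-net of at most $9^k$ points, by
comparison of volumes.
\item[(F3)] If $\vb$ is uniform on the unit sphere of $\R^d$, $\vw$ is a unit
vector and $0\le\gamma<1$, then
$\Pr\{\ip{\vb}{\vw}\ge\gamma\}\le e^{-d\gamma^2/2}$ \cite[Lemma 2.2]{ball}.
\end{enumerate}

\begin{theorem}\label{thm:rand}
Fix a $k$-sparse vector $\bbeta$, $0<\delta<1$ and $t>0$. Let $\noise$ be
independent of $\bH$, with $\|\noise\|_2\le\eps$. If $\bmin\ge(1+\delta+t)\eps$,
then OLS finds $\cS$ in $k$ iterations with probability at least
\begin{equation}\label{eq:prob}
\Big(1-2(12/\delta)^ke^{-nc_0(\delta/2)}\Big)_+
\Big(1-2k\exp\Big\{-\frac{n(1-\delta)^4}{2(k+t^{-2})}\Big\}\Big)_+^{m-k}.
\end{equation}
\end{theorem}

\begin{proof}
Call the first factor $p$. We may assume $p>0$, which forces $k\le n\delta^2/16$.

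\emph{True columns.} We use a net argument as in \cite{baraniuk}. Let
$\bE=\bar\bH^\top\bar\bH-\bI$. By (F1) and (F2), with probability at least $p$ we
have $|\vx^\top\bE\vx|\le\delta/2$ throughout a $1/4$-net. Take an eigenvector of
$\bE$ whose eigenvalue has the largest modulus. Some net point $\vx$ makes an angle
$\theta$ with it such that $\sin\theta\le1/4$, and then
$|\vx^\top\bE\vx|\ge(\cos^2\theta-\sin^2\theta)\|\bE\|\ge\frac78\|\bE\|$. Thus
$\|\bE\|\le3\delta/4$. Condition on such an $\bar\bH$ and on $\noise$.

Put $\alpha=1-3\delta/4$. Then $\sigma^2\ge\alpha$, the true columns have norm at
most $\alpha^{-1/2}$, and $\alpha(1+\delta)^2\ge1$. After any $i<k$ true choices,
Lemma~\ref{lem} gives
\[
\|\vu\|_2^2\ge(1+\alpha st^2)\eps^2,\qquad
c\ge\frac{\alpha}{\sqrt s}\ip{\ve}{\vr}.
\]
Since $\|\vr-\vu\|_2\le\eps<\|\vu\|_2$, the residual is nonzero and makes an acute
angle with $\vu$ whose sine is at most $\eps/\|\vu\|_2$. Therefore
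\begin{equation}\label{eq:gamma}
\frac{c^2}{\|\vr\|_2^2}\ge\frac{\alpha^2}{s}\cdot\frac{\alpha st^2}{1+\alpha st^2}
\ge\frac{(1-\delta)^3}{k+t^{-2}}=:\gamma^2 .
\end{equation}

\emph{False columns.} Following Tropp and Gilbert \cite{tg}, run OLS on $\bar\bH$
alone. This run does not depend on the false columns. Fix one of its steps, put
$\vw=\vr/\|\vr\|_2$, and fix $j\notin\cS$. We claim that
\begin{equation}\label{eq:tail}
\Pr\{\ip{\vb_j}{\vw}\ge\gamma\}\le e^{-(1-\delta)n\gamma^2/2}.
\end{equation}
In the Gaussian case this is (F3) in the range of $\bP$, whose dimension is
$n-i\ge(1-\delta)n$.

In the Bernoulli case put $\bxi=\sqrt n\,\va_j$ and $\bQ=\bI-\bP$. Since
$\|\bP\va_j\|_2\ge\|\bP\va_j\|_2^2=1-\|\bQ\va_j\|_2^2$, the event in
\eqref{eq:tail} implies
\[
Z:=\gamma\sqrt n\,\ip{\bxi}{\vw}+\gamma^2\|\bQ\bxi\|_2^2\ge n\gamma^2 .
\]
Linearize the square with an independent standard Gaussian vector $\vg$, as in
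\cite{hkz}. From $\mathbb E\,e^{\ip{\bxi}{\vx}}\le e^{\|\vx\|_2^2/2}$ and
$\bQ\vw=\mathbf 0$ we get
\[
\mathbb E\,e^Z
=\mathbb E\,e^{\ip{\bxi}{\gamma\sqrt n\,\vw+\sqrt2\,\gamma\bQ\vg}}
\le e^{n\gamma^2/2}\;\mathbb E\,e^{\gamma^2\|\bQ\vg\|_2^2}.
\]
The last expectation is $1$ if $i=0$. Otherwise $k\ge2$, so
$2\gamma^2\le1-\delta$, and it equals
$(1-2\gamma^2)^{-i/2}\le e^{i\gamma^2/\delta}\le e^{\delta n\gamma^2/2}$. Markov's
inequality now proves \eqref{eq:tail}.

Take a union bound over the two signs and the $k$ steps, and use the independence
of the $m-k$ false columns. With conditional probability at least the second factor
of \eqref{eq:prob}, every false score stays below $\gamma\|\vr\|_2$ throughout the
restricted run. By \eqref{eq:gamma} and induction, the full run then coincides with
the restricted one.
\end{proof}

\noindent\textit{Remark 3:} Theorem 4.1 of \cite{hv} has a further parameter
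$0<\epsilon<1$ and a further factor $(1-2e^{-(n-k+1)c_0(\epsilon)})^2\le1$. In place
of the term $2k\exp\{\cdots\}$ in \eqref{eq:prob}, it has
$2\sum_{i=0}^{k-1}e^{-D_i}$, where
\[
D_i=\frac{1-\epsilon}{1+\epsilon}\cdot
\frac{n(1-\delta)^4}{k\big[\frac1{(k-i)t^2}+(1+\delta)^2\big]}
\le\frac{n(1-\delta)^4}{k+t^{-2}} .
\]
So Theorem~\ref{thm:rand} implies that bound with $D_i/2$ in place of $D_i$,
negative factors being read as zero.

The bound is false with $\kappa D_i$ for any $\kappa>1/2$, and in particular as
printed. To see this, fix $k\ge2$ with $\kappa/k>1/(2k-2)$. Take Gaussian $\bH$, no
noise, equal nonzero coefficients and $m=\lceil e^{n/(2k-2)}\rceil$, and let
$n\to\infty$. For small fixed $\epsilon$, $\delta$ and $1/t$, the proposed bound
tends to $1$. At the first iteration, the true scores divided by $\|\vy\|_2$ tend
to $1/\sqrt k$ in probability. The normalized false correlations are independent,
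with density proportional to $(1-x^2)^{(n-3)/2}$. Each therefore exceeds a fixed
$x\in(0,1)$ with probability $(1-x^2)^{n/2+o(n)}$. Since $-\log(1-1/k)<1/(k-1)$, we
can choose $x>1/\sqrt k$ for which $m$ times this probability tends to infinity.
The first choice is then false with probability tending to $1$.

\medskip
\noindent\textit{Remark 4:} The correction does not change the order of the sample
size. For fixed $\delta$ and $t$, and for $0<\rho<1/2$, \eqref{eq:prob} shows that
$\mathcal O(k\log(m/\rho))$ measurements give success with probability at least
$1-\rho$.

\section{Conclusion}

The noisy ERC guarantee for OLS follows from two bounds on the best true score,
whose noise terms lie in orthogonal directions. This proves a strengthening of the
corrected theorem of Hashemi and Vikalo, and it recovers their printed condition
wherever that condition is valid. The lower bound also yields their
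$\mathcal O(k\log m)$ guarantee for Gaussian and Bernoulli matrices.

\end{document}
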